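# Error Feedback, Not Compression, Limits the Byzantine Tolerance of Norm Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Maity, Kadhe, Mazumdar and Ramchandran defend compressed gradient descent against Byzantine workers by discarding the messages of largest norm. Their analysis requires the Byzantine fraction $\alpha$ to be $O(\delta)$, where $\delta$ is the compression factor, and they add error feedback to improve the method. We ask which of the two ingredients actually costs robustness. We answer this for greedy compressors, which include top-$k$, low-rank truncation and the scaled sign. Without error feedback the breakdown point is $1/3$ for every $\delta$. With error feedback, a fraction $2\sqrt\delta$ of Byzantine workers makes the iterates diverge on a least-squares problem, even when all honest workers hold the same data, and the order $\sqrt\delta$ is sharp. We then repair the method. If the center keeps one running average and steps in a geometry determined by the compressor, error feedback tolerates a constant Byzantine fraction at every compression level, with an order-optimal error floor. The center stores nothing per worker, and the Byzantine set may change in every round.

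## I. Introduction

A distributed learning system has to limit what its workers send, and it has to survive workers that lie. Ghosh et al. [1] meet both needs with a very cheap rule. Each worker compresses its gradient with a $\delta$-approximate compressor. The center discards the fraction $\beta\ge\alpha$ of messages with the largest norms and averages the rest.

Their guarantee needs roughly $\delta>4\alpha+2\beta$ when Byzantine workers must use the compressor, and $\delta>4\alpha+4\beta$ otherwise. They read this as a trade-off between compression and robustness. It is a severe one: sending the top 1% of coordinates allows fewer than 0.2% Byzantine workers. They then add error feedback [2]–[4], and report better accuracy under a condition on $\alpha$ that does not degenerate as $\delta\to0$.

This analysis does not use the fact that a Byzantine message must also fit the compressed format. We ask:

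> *When attackers share the honest workers' message format, does compression reduce the number of them that can be tolerated? Does error feedback increase it?*

For greedy compressors, both answers are no.

**Our Contributions:** A greedy compressor returns the nearest point of a symmetric cone. All the deterministic $\delta$-approximate compressors listed in [1] are of this kind. For $\beta=\alpha$ and smooth non-convex losses we prove the following.

| Method | Converges if | Can fail if |
|---|---|---|
| No error feedback (Theorem 1) | $\alpha<1/3$ | $\alpha>1/3$ |
| Error feedback (Theorems 2, 3) | $\alpha<\sqrt\delta/3$ (damped); $\alpha<\sqrt\delta/60$ (top-$k$, undamped) | $\alpha>\dfrac{2\sqrt\delta}{1+5\sqrt\delta}$ |
| Error feedback with a matched step (Theorem 4) | $\alpha<1/6$ (damped); $\alpha\le1/36$ (undamped) | $\alpha>1/3$ |

"Damped" means that workers multiply the compressed vector by a small constant. "Converges" means up to an error proportional to the dissimilarity of the local gradients.

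Thus error feedback strictly lowers the breakdown point for every greedy compressor other than the identity. The matched step removes the dependence on $\delta$. For top-$k$ in a suitable fixed frame, it attains the uncompressed statistical rate
$$\tilde O\Big(d^2\Big[\frac{\alpha^2}{n}+\frac1{mn}\Big]\Big)$$
for every $k\ge1$. In [1] this rate requires $\delta\ge1-\alpha^2$.

**Organization:** Sections II and III give the model and the compressors. Sections IV, V and VI treat the three rows of the table. Proofs are in the Appendix.

### A. Related Work

*Byzantine robust optimization.* Norm filtering was also studied by Gupta and Vaidya [5]. Its breakdown point of $1/3$ without compression is known [6]. Yin et al. [7] established the benchmark statistical rates, and Dorfman et al. [8] studied changing Byzantine sets without compression.

*Robustness with compression.* The strongest guarantees we know for biased compressors are those of Byz-EF21 [9] and its successors [10]. They tolerate a constant Byzantine fraction for every $\delta$, but the center keeps a $d$-dimensional estimate for each worker. They also need a fixed Byzantine set, because a single corrupted message offsets such an estimate permanently. Other approaches use unbiased compressors [11], a random mask shared by all workers [12], or majority votes on signs [13], [14]. To our knowledge, Theorem 4 is the first guarantee for top-$k$ or low-rank error feedback with a $\delta$-independent breakdown point and no per-worker state at the center.

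*Tools.* Atomic norms are from [15], and were used for gradient compression in [16]. The view of greedy selection as steepest descent in an atomic norm is from [17]. Our energy estimate resembles the analysis of herding [18]. Lemma 3 is a variant, with $k$ cuts per round and varying rates, of the constant bound for greedy bamboo trimming [19]. Sign steps after sparsification, and orthogonalized steps after low-rank compression, appear in the optimizers DeMo [20] and Dion [21]. We do not claim these step directions as new. Our contribution is their effect on Byzantine tolerance.

*Notation.* $\|\cdot\|$ is the Euclidean norm. $C$ and $c$ are positive constants, universal unless stated otherwise.

## II. Problem Formulation

There are $m$ workers with local losses $F_i:\mathbb R^d\to\mathbb R$, each with an $L$-Lipschitz gradient. Let
$$F=\frac1m\sum_iF_i,\qquad \Delta=F(w_0)-\inf F<\infty .$$

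In round $t$ the center broadcasts $w_t$ and worker $i$ computes a message $y_{i,t}$. An omniscient adversary picks a set $\mathcal B_t$ of $\alpha m$ workers and replaces their messages, without altering their local memory. The center receives $z_{i,t}$, which equals $y_{i,t}$ for $i\notin\mathcal B_t$.

The fixed Byzantine set of [1] is a special case. Assign to each Byzantine worker the average of the honest losses, so that $F$ is that average.

The center discards the set $\mathcal T_t$ of the $\beta m$ longest messages and keeps the rest, $\mathcal U_t$. It forms
$$G_t=\frac1m\sum_{i\in\mathcal U_t}z_{i,t}.$$
Dividing by $|\mathcal U_t|$ instead would only rescale the step size. We assume that $\alpha\le\beta<1/2$ and that $\alpha m,\beta m$ are integers, and we write
$$\rho=2\alpha+\beta .$$

## III. Greedy Compression at Worker Machines

**Definition 1 (Greedy compressor).** Let $\mathcal A=-\mathcal A$ be a compact set of unit vectors, called atoms, that spans $\mathbb R^d$. The associated greedy compressor is
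$$\mathcal Q(x)=\langle x,a\rangle a,\qquad a\in\arg\max_{a'\in\mathcal A}\langle x,a'\rangle ,$$
with a fixed rule for ties.

The range of $\mathcal Q$ is the cone $\mathcal K=\mathbb R\mathcal A$. The center replaces any message outside $\mathcal K$ by zero. Hence $z_{i,t}\in\mathcal K$ without any restriction on the adversary.

Let $\|x\|_*=\max_{a\in\mathcal A}\langle x,a\rangle=\|\mathcal Q(x)\|$. Its dual is the atomic norm $\|\cdot\|_{\mathcal A}$, whose unit ball is $\operatorname{conv}\mathcal A$. Put $\delta=\min_{\|x\|=1}\|x\|_*^2$. Then
$$\sqrt\delta\|x\|\le\|x\|_*\le\|x\|\le\|x\|_{\mathcal A}\le\frac{\|x\|}{\sqrt\delta},\qquad \|z\|_{\mathcal A}=\|z\|\ \text{ for } z\in\mathcal K. \tag{1}$$
For $\theta\in(0,1]$,
$$\|x-\theta\mathcal Q(x)\|^2=\|x\|^2-\theta(2-\theta)\|x\|_*^2\le(1-\theta\delta)\|x\|^2. \tag{2}$$
In particular, $\delta$ is the best constant for which $\mathcal Q$ is $\delta$-approximate in the sense of [1]. The main examples are:

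1. Top-$k$. The atoms are the $k$-sparse unit vectors, and $\delta=k/d$.
2. Rank-$k$ truncation of $p\times p$ matrices. The atoms have rank at most $k$, and $\delta=k/p$.
3. The scaled sign $\frac{\|x\|_1}{d}\operatorname{sign}(x)$. Here $\mathcal A=\{\pm d^{-1/2}\}^d$ and $\delta=1/d$.

**Assumption 1.** For every worker $i$ and every iterate $w_t$,
$$\|\nabla F_i(w_t)-\nabla F(w_t)\|_*\le\zeta_*,\qquad \|\nabla F_i(w_t)-\nabla F(w_t)\|_{\mathcal A}\le\zeta .$$

We do not assume bounded gradients.

## IV. Norm Thresholding without Error Feedback

**Algorithm 1** ([1], Option II). Workers send $y_{i,t}=\mathcal Q(\nabla F_i(w_t))$. The center sets $w_{t+1}=w_t-\gamma G_t$.

### A. Main Results

**Theorem 1.** *Suppose Assumption 1 holds and $\rho<1$. For every greedy compressor, Algorithm 1 with $\gamma=(1-\rho)/(4L)$ satisfies*
$$\frac1T\sum_{t<T}\|\nabla F(w_t)\|_*^2\le\frac{8L\Delta}{(1-\rho)^2T}+\frac{22\,\zeta_*^2}{(1-\rho)^2}.$$
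*If $\rho>1$ and the honest losses are identical, a fixed Byzantine set can keep $w_t=w_0$ forever.*

**Remark 1.** The condition does not involve $\delta$. An honest worker sends the atom best aligned with its gradient. Up to the dissimilarity $\zeta_*$, no message of the same length can do more harm than that one does good.

**Remark 2.** The error floor in Theorem 1 does not vanish as $\alpha\to0$, because $\mathcal Q$ is biased. Removing this bias is the purpose of error feedback.

## V. Norm Thresholding with Error Feedback

**Algorithm 2.** Fix a damping factor $\theta\in(0,1]$ and set $e_{i,0}=0$. Worker $i$ computes
$$p_{i,t}=e_{i,t}+\nabla F_i(w_t),\qquad y_{i,t}=\theta\mathcal Q(p_{i,t}),\qquad e_{i,t+1}=p_{i,t}-y_{i,t}. \tag{3}$$
The center sets $w_{t+1}=w_t-\gamma G_t$.

For $\theta=1$ this is Algorithm 2 of [1], up to a rescaling of the step size. For $\theta<1$ it is the same algorithm with the compressor $\theta\mathcal Q$.

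### A. Main Results

The stalling attack of Theorem 1 also applies here when $\rho>1$. The next theorem shows that far fewer attackers suffice.

**Theorem 2.** *Take any greedy compressor with $\delta<1$ and any $\theta\in(0,1]$. Suppose that $\rho<1$ and*
$$\alpha\,\frac{1+\sqrt\delta}{2\sqrt\delta}>1-\alpha-\beta. \tag{4}$$
*Then there are a strongly convex quadratic $F$ shared by all workers, a point $w_0$, and an attack by a fixed Byzantine set, such that for all sufficiently small $\gamma>0$ the iterates of Algorithm 2 diverge exponentially. If $\alpha\ge4\sqrt\delta$, then $F$ can be taken to have condition number 3.*

**Remark 3.** Scaling $F$ down gives a counterexample for any prescribed step size. On these instances $\zeta_*=0$, so Algorithm 1 converges to the exact minimizer under every attack.

**Remark 4.** Theorem 2 does not contradict [1, Theorem 3]. That bound contains a term of order $\alpha^2(1-\delta)\sigma^2/\delta$, where $\sigma$ bounds the gradient norms along the trajectory. For small $\delta$ and $\alpha\gtrsim\sqrt\delta$, it is therefore no better than the trivial bound $\sigma^2$.

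For the converse, define
$$\rho_\theta=\rho+\sqrt{2\rho\theta}.$$

**Theorem 3.** *Suppose Assumption 1 holds. Let $\bar\rho=\rho_\theta$; for top-$k$ with $\theta=1$, one may instead take $\bar\rho=20\rho$. If $\bar\rho<\sqrt\delta$, then for every $\tau>0$ and all sufficiently small $\gamma$, Algorithm 2 satisfies*
$$\Big(\frac1T\sum_{t<T}\|\nabla F(w_t)\|^2\Big)^{1/2}\le\Big(\frac{\bar\rho}{1-\bar\rho/\sqrt\delta}+\tau\Big)\zeta+O(T^{-1/2}).$$
*The admissible step sizes and the implied constant do not depend on $T$ or on the attack.*

**Remark 5.** Take $\beta=\alpha$. The breakdown point of the error-feedback algorithm of [1] with top-$k$ is then $\Theta(\sqrt{k/d})$. With damping, Theorems 2 and 3 determine the breakdown point within a factor of 6 for every greedy compressor.

## VI. Error Feedback with a Matched Step

The failure has a simple explanation. To deliver a gradient $g$ on average, an honest worker must send messages of average length at least $\|g\|_{\mathcal A}$. Thresholding grants the attackers the same length. Their effect is then small relative to $g$ in the atomic norm, but it can be large in the Euclidean norm. The center should therefore take a step that is stable under errors in the atomic norm.

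Define
$$J(v)=\|v\|_{\mathcal A}\,x,\qquad x\in\arg\max_{\|x'\|_*\le1}\langle v,x'\rangle .$$
For top-1, $J(v)=\|v\|_1\operatorname{sign}(v)$. For rank-1 truncation, $J(v)$ is the nuclear norm of $v$ times its orthogonal polar factor. For the scaled sign, it is a step along the largest coordinate of $v$.

**Algorithm 3.** Workers run (3). Starting from $v_{-1}=0$, the center sets
$$v_t=(1-\eta)v_{t-1}+\eta G_t,\qquad w_{t+1}=w_t-\gamma J(v_t).$$

### A. Main Results

Let $\Lambda>0$ satisfy $\|\nabla F_i(x)-\nabla F_i(x')\|_{\mathcal A}\le\Lambda\|x-x'\|_*$ for all $i,x,x'$. By (1), $\Lambda=L/\delta$ always works.

**Theorem 4.** *Suppose Assumption 1 holds and $s:=1-2\rho_\theta>0$. For $\tau\in(0,1]$, set*
$$\eta=\frac{\tau\theta\delta s^2}{576},\qquad\gamma=\frac{\eta s^2}{144\Lambda}.$$
*Then, for every greedy compressor, Algorithm 3 satisfies*
$$\Big(\frac1T\sum_{t<T}\|\nabla F(w_t)\|_{\mathcal A}^2\Big)^{1/2}\le\Big(\frac{8\rho_\theta}{s}+\tau\Big)\zeta+\frac{C}{s^3}\sqrt{\frac{\Lambda\Delta+\zeta^2}{\tau\theta\delta T}} .$$

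**Remark 6 (Breakdown point).** With the workers of [1] unchanged ($\theta=1$), the theorem covers $\rho\le1/12$ for every $\delta$. Any $0<\rho<1/2$ is covered by choosing
$$\theta=\rho(1-2\rho)^2/8,\qquad\tau=\rho, \tag{5}$$
which gives $\rho_\theta\le3\rho/2$ and $s\ge(1-2\rho)/2$.

**Remark 7 (Optimality).** Suppose $\beta=O(\alpha)$ and $\rho$ is bounded away from $1/2$. Then (5) gives the floor $O(\alpha\zeta)$, and the standard two-point argument shows that no algorithm does better.

Indeed, fix $\xi$ with $\|\xi\|_{\mathcal A}=\zeta$. In one world, $\alpha m$ workers have loss $\frac12\|w\|^2+\langle\xi,w\rangle$, the others have loss $\frac12\|w\|^2$, and no message is altered. In the other, all losses are $\frac12\|w\|^2$ and the adversary simulates the first world. The transcripts coincide, while the gradients of $F$ differ by $\alpha\xi$. So the error is at least $\alpha\zeta/2$ in one of the two worlds.

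Now consider the statistical model of [1], with a fixed Byzantine set, $n$ samples per worker and population loss $F_{\rm pop}$. Under the assumptions there, Lemmas 3 and 4 of [1] give, with high probability and uniformly over the parameter set,
$$\max_{i\text{ honest}}\|\nabla F_i-\nabla F_{\rm pop}\|\le\epsilon_1,\qquad\|\nabla F-\nabla F_{\rm pop}\|\le\epsilon_2. \tag{6}$$
For $n\gtrsim d$ these satisfy $\epsilon_1=\tilde O(d/\sqrt n)$ and $\epsilon_2=\tilde O(d/\sqrt{mn})$.

We also use Kashin's theorem [22]: for every $d$ there is $U\in\mathbb R^{2d\times d}$ with $U^\top U=I$ and $\|Ux\|_1\ge c\sqrt{2d}\,\|x\|$ for all $x$.

**Corollary 1.** *Let $0<\rho<1/2$ and $1\le k\le2d$. Run Algorithm 3 with top-$k$ and parameters (5) on the losses $x\mapsto F_i(U^\top x)$, starting from $x_0=Uw_0$. Put $w_t=U^\top x_t$. If (6) holds at the iterates, then*
$$\frac1T\sum_{t<T}\|\nabla F_{\rm pop}(w_t)\|^2\le\frac{C}{(1-2\rho)^8}\Big(\rho^2\epsilon_1^2+\epsilon_2^2+\frac dk\cdot\frac{L\Delta+\epsilon_1^2}{\rho^2T}\Big).$$

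Compression now affects only the number of rounds. It affects neither the tolerated Byzantine fraction nor the statistical error.

## VII. Conclusion and Future Work

For greedy compressors, the trade-off between compression and robustness comes from combining error feedback with a Euclidean step. Changing either one removes it.

Three questions remain open. For undamped compressors other than top-$k$, we place the breakdown point of Algorithm 2 only between the orders $\delta$ and $\sqrt\delta$. Theorem 4 needs $\rho<1/2$, whereas Theorem 1 needs only $\rho<1$. Finally, we have treated full local gradients, as in [1], and not minibatches.

# APPENDIX

Throughout, $g_t=\nabla F(w_t)$.

## VIII. Analysis of Algorithm 1

### A. Proof of Theorem 1

Fix a round, and put $\nu=\|g_t\|_*$ and $s=1-\rho$. An uncorrupted message $y=\mathcal Q(\nabla F_i(w_t))$ satisfies $\big|\|y\|-\nu\big|\le\zeta_*$ and $\langle y,\nabla F_i(w_t)\rangle=\|y\|^2$. By (1) and duality,
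$$\langle y,g_t\rangle\ge\|y\|^2-\|y\|\zeta_*\ge\nu^2-3\nu\zeta_*-\zeta_*^2 .$$

If a corrupted message is kept, then an uncorrupted one is discarded, because $\beta\ge\alpha$. Hence every kept message has length at most $\nu+\zeta_*$. A kept corrupted message $z\in\mathcal K$ therefore satisfies $\langle z,g_t\rangle\ge-(\nu+\zeta_*)\nu$.

At most $\alpha m$ of the $(1-\beta)m$ kept messages are corrupted, so
$$\langle G_t,g_t\rangle\ge s\nu^2-3\nu\zeta_*-\zeta_*^2\ge\frac{3s}4\nu^2-\frac{10}s\zeta_*^2,\qquad\|G_t\|^2\le2\nu^2+2\zeta_*^2 .$$
Smoothness with $\gamma L=s/4$ gives
$$F(w_{t+1})\le F(w_t)-\gamma\Big(\frac s2\nu^2-\frac{11}s\zeta_*^2\Big).$$
Summing over $t$ proves the bound.

Now let $\rho>1$, so that $\kappa=1-\alpha-\beta$ lies in $(0,\alpha)$. When the honest workers all send $y$, the Byzantine workers send $-(\kappa/\alpha)y$. Unless $y=0$, these messages are strictly shorter, so only honest messages are discarded. In either case $G_t=0$. ∎

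## IX. Analysis of Algorithms 2 and 3

### A. Proof of Theorem 2

*The attack.* Choose a unit vector $f$ with $\|f\|_*=\sqrt\delta$, and an atom $a$ with $\langle f,a\rangle=\sqrt\delta$. Since $\delta<1$, they span a plane $P$. Put $\kappa=1-\alpha-\beta$, which exceeds $\alpha$. Choose $c\in(0,1)$ so close to 1 that (4) still holds with its left side multiplied by $c$.

The honest workers have the same loss, so they share a message $y_t$ and an error $e_t$. Every Byzantine worker sends
$$z_t=-\frac{c}{\sqrt\delta}\langle y_t,f\rangle\,a\in\mathcal K .$$
By (1), $|\langle y_t,f\rangle|\le\sqrt\delta\|y_t\|$, so $\|z_t\|\le c\|y_t\|$. Either all messages are zero, or only honest ones are discarded. Thus
$$G_t=My_t,\qquad M=\kappa I-\frac{c\alpha}{\sqrt\delta}\,af^\top .$$

*The loss.* Let $b=(f+a)/\|f+a\|$. Then
$$\langle b,Mb\rangle=\kappa-c\alpha\frac{1+\sqrt\delta}{2\sqrt\delta}<0 .$$
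Take $F(w)=\frac12w^\top Hw$ with $H=I+(K-1)bb^\top$, which has condition number $K$.

Both $M$ and $H$ preserve $P$ and $P^\perp$. On $P^\perp$ we have $MH=\kappa I$. On $P$,
$$\det(MH)=K\kappa(\kappa-c\alpha)>0,\qquad\operatorname{tr}(MH)=2\kappa-c\alpha+(K-1)\langle b,Mb\rangle .$$
Fix $K$ large enough that the trace is negative. For $K=3$ the trace equals $4\kappa-2c\alpha-c\alpha/\sqrt\delta$, which is negative if $\alpha\ge4\sqrt\delta$ and $c$ is close to 1.

Both eigenvalues of $-MH|_P$ now have positive real part. By Lyapunov's theorem, there are an inner product on $P$, with norm $N$, and a number $\lambda>0$ such that $\langle x,-MHx\rangle_N\ge\lambda N(x)^2$. Consequently
$$N\big((I-\gamma MH)x\big)\ge(1+\lambda\gamma)N(x)\qquad\text{for }x\in P.$$

*Divergence.* Put $\tilde w_t=w_t-\gamma Me_t$. Since $y_t=Hw_t+e_t-e_{t+1}$,
$$\tilde w_{t+1}=(I-\gamma MH)\tilde w_t-\gamma^2MHMe_t. \tag{7}$$
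Write $\tilde w_t=x_t+x_t^\perp$ along $P\oplus P^\perp$, and let $N_t=N(x_t)$. Start at any nonzero $w_0\in P$.

Choose $C_1>1$ such that $\|x\|\le(C_1-1)N(x)$ on $P$. Put $q=\sqrt{1-\theta\delta}$ and $C_0=2qKC_1/(1-q)$. We prove by induction that, for small $\gamma$,
$$\|x_t^\perp\|\le N_t,\qquad\|e_t\|\le C_0N_t .$$

Both inequalities hold at $t=0$. If they hold at $t$, then $\|w_t\|\le(C_1+\gamma\|M\|C_0)N_t\le2C_1N_t$. By (2),
$$\|e_{t+1}\|\le q(C_0+2KC_1)N_t=C_0N_t .$$
By (7), there is $C_2$, independent of $t$ and $\gamma$, such that
$$N_{t+1}\ge(1+\lambda\gamma-C_2\gamma^2)N_t,\qquad\|x_{t+1}^\perp\|\le(1+C_2\gamma^2)N_t .$$
For $\gamma\le\lambda/(2C_2)$ this completes the induction and gives $N_t\ge(1+\lambda\gamma/2)^tN_0$.

Finally, $\|w_t\|\ge\|x_t\|-\gamma\|M\|C_0N_t$. For small $\gamma$, this is at least a positive constant times $N_t$. ∎

### B. Control of the Aggregation Error

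For a sequence $x_0,\dots,x_{T-1}$, write
$$[x]=\Big(\frac1T\sum_{t<T}\|x_t\|_{\mathcal A}^2\Big)^{1/2},$$
using absolute values for scalar sequences.

For $\eta\in(0,1]$, let $(Ex)_t=\eta\sum_{j=0}^t(1-\eta)^{t-j}x_j$. Minkowski's inequality gives $[Ex]\le[x]$. Let $\dot x_t=x_t-x_{t-1}$ for $t\ge1$, and $\dot x_t=0$ for $t\le0$.

Put $u_{i,t}=\nabla F_i(w_t)$. A bar denotes the average over all $m$ workers, and $r_t=G_t-\bar y_t$ is the aggregation error. Define
$$X=[g]+\zeta,\qquad V=\max_i[\dot u_i],\qquad\sigma_0=\max_i\|u_{i,0}\|_{\mathcal A},$$
$$R=\frac{4\eta X}{\theta\delta}+\frac V\eta+\frac{\sigma_0}{\sqrt{\eta T}} .$$

**Lemma 1.** *Let $\rho\le1$, and let the workers run (3) along any iterates satisfying Assumption 1. Then:*

*(a) $[\bar y]\le2X$, $\ [\bar e]\le2X/(\theta\delta)$, and $[E\bar y-g]\le R$.*

*(b) $[r]\le3X$, and $[r]\le(1+\lambda)\rho_\theta X+R/\lambda$ for every $\lambda>0$.*

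*(c) For top-$k$ with $\theta=1$, $[r]\le20\rho X+30WV$, where $W$ depends only on $d$ and $k$.*

We first derive Theorems 3 and 4 from this lemma, and prove it in Section IX-F.

### C. Proof of Theorem 3

Let $\Gamma^2=\frac1T\sum_{t<T}\|g_t\|^2$, so that $X\le\Gamma/\sqrt\delta+\zeta$. The points $\tilde w_t=w_t-\gamma\bar e_t$ satisfy $\tilde w_{t+1}=\tilde w_t-\gamma(g_t+r_t)$. By smoothness,
$$F(\tilde w_{t+1})\le F(\tilde w_t)-\gamma\langle g_t,g_t+r_t\rangle+\gamma^2L\|\bar e_t\|\|g_t+r_t\|+\frac{\gamma^2L}2\|g_t+r_t\|^2 .$$
Sum over $t$, and use Cauchy–Schwarz, (1), Lemma 1(a) and $[g+r]\le4X$. This gives
$$\Gamma^2\le\frac\Delta{\gamma T}+\Gamma[r]+\frac{16\gamma L}{\theta\delta}X^2 ,$$
and therefore
$$\Gamma\le[r]+\sqrt{\frac\Delta{\gamma T}}+4\sqrt{\frac{\gamma L}{\theta\delta}}\,X. \tag{8}$$

Since $[G]\le[\bar y]+[r]\le5X$, we have $V\le5\gamma LX/\sqrt\delta$. In this proof $\eta$ is only a parameter of the analysis. Taking $\eta=\sqrt{\gamma L}$ gives
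$$R\le\frac{9\sqrt{\gamma L}}{\theta\delta}X+\frac{\sigma_0}{\sqrt{\eta T}} .$$

Fix $\varepsilon>0$. Apply Lemma 1(b) with $\lambda=\varepsilon/2$, or Lemma 1(c) in the top-$k$ case. For all small $\gamma$ we obtain $[r]\le(\bar\rho+\varepsilon)X+O(T^{-1/2})$, and the last term of (8) is at most $\varepsilon X$. Hence
$$\Gamma\le(\bar\rho+2\varepsilon)\big(\Gamma/\sqrt\delta+\zeta\big)+O(T^{-1/2}).$$
Choose $\varepsilon$ small in terms of $\tau$, $\bar\rho$ and $\delta$, and solve for $\Gamma$. ∎

### D. Proof of Theorem 4

By definition, $\|J(v)\|_*=\|v\|_{\mathcal A}$ and $\langle J(v),v\rangle=\|v\|_{\mathcal A}^2$. In particular $V\le\gamma\Lambda[v]$.

Put $D=[v-g]$. Since $v-g=(E\bar y-g)+Er$, Lemma 1 with $\lambda=s/8$ gives
$$D\le(1+s/8)\rho_\theta X+9R/s.$$
Substituting the values of $\eta$ and $\gamma$,
$$D\le h[g]+\frac s{16}[v]+Z, \tag{9}$$
where
$$h=\rho_\theta+\frac s8=\frac12-\frac{3s}8,\qquad Z=\Big(2\rho_\theta+\frac{\tau s}{16}\Big)\zeta+\frac{9\sigma_0}{s\sqrt{\eta T}} .$$

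Smoothness with respect to $\|\cdot\|_*$ gives
$$F(w_{t+1})\le F(w_t)-\gamma\|v_t\|_{\mathcal A}^2+\gamma\|v_t\|_{\mathcal A}\|v_t-g_t\|_{\mathcal A}+\frac{\gamma^2\Lambda}2\|v_t\|_{\mathcal A}^2 .$$
Let $A=\Delta/(\gamma T)$. Since $\gamma\Lambda/2\le s/16$, summing yields $(1-s/16)[v]^2\le A+D[v]$. Hence $(1-s/16)[v]\le D+\sqrt A$, and by (9),
$$(1-s/8)[v]\le h[g]+Z+\sqrt A. \tag{10}$$

Also by (9),
$$[g]\le[v]+D\le(1+s/16)[v]+h[g]+Z.$$
Insert (10) and use $(1+s/16)/(1-s/8)\le1+s/4$ to get
$$[g]\le(2+s/4)\big(h[g]+Z+\sqrt A\big).$$
Since $(2+s/4)h\le1-5s/8$, it follows that
$$[g]\le\frac4s\big(Z+\sqrt A\big)\le\Big(\frac{8\rho_\theta}s+\tau\Big)\zeta+\frac{36\sigma_0+48\sqrt{\Lambda\Delta}}{s^2\sqrt{\eta T}} .$$

A step $-J(g_0)/\Lambda$ from $w_0$ decreases $F$ by at least $\|g_0\|_{\mathcal A}^2/(2\Lambda)$. Therefore $\sigma_0\le\sqrt{2\Lambda\Delta}+\zeta$. Substituting this and the value of $\eta$ proves the theorem. ∎

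### E. Proof of Corollary 1

The lifted losses have gradients $U\nabla F_i(U^\top x)$, and $\delta=k/(2d)$. By (1) and (6), we may take $\zeta=2\epsilon_1/\sqrt\delta$ and $\Lambda=L/\delta$.

Every atom has $\ell_1$ norm at most $\sqrt k$. Hence, for all $g\in\mathbb R^d$,
$$\|Ug\|_{\mathcal A}\ge\frac{\|Ug\|_1}{\sqrt k}\ge\frac{c\|g\|}{\sqrt\delta}.$$
Apply Theorem 4 with (5), square, and multiply by $\delta/c^2$. Finish with $\|\nabla F_{\rm pop}\|^2\le2\|\nabla F\|^2+2\epsilon_2^2$. ∎

### F. Proof of Lemma 1

We need two facts about a single worker running (3) with inputs $u_t$. They compare the message length $\mu_t=\|y_t\|$ with the atomic norm of the input, $\nu_t=\|u_t\|_{\mathcal A}$. Write $e_t^+=e_{t+1}$.

**Lemma 2.** *For every greedy compressor, $[y]\le2[u]$ and $[e^+]\le2[u]/(\theta\delta)$. Moreover,*
$$[Ey-u]\le\frac{4\eta[u]}{\theta\delta}+\frac{[\dot u]}\eta+\frac{\nu_0}{\sqrt{\eta T}},$$
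$$[\mu-\nu]^2\le\min\big\{[u]^2,\ \theta[u]^2+2[u][Ey-u]\big\}.$$

**Lemma 3.** *For top-$k$ with $\theta=1$, let $W=(\lceil\log_2d\rceil+1)(\lfloor2d/k\rfloor+1)$. Then*
$$\mu_t\le20\nu_t+20\sum_{j=t-W+1}^t\|\dot u_j\|_{\mathcal A}.$$

Part (a) of Lemma 1 follows by averaging Lemma 2 over the workers, since $[u_i]\le X$.

For the other parts, fix a round and write
$$m\,r=\sum_{i\in\mathcal B\cap\mathcal U}z_i-\sum_{i\in\mathcal B}y_i-\sum_{i\in\mathcal T\setminus\mathcal B}y_i .$$
Because $\beta\ge\alpha$, we have $|\mathcal T\setminus\mathcal B|\ge|\mathcal B\cap\mathcal U|$. So each kept corrupted message can be matched to a distinct discarded uncorrupted message, which is at least as long.

All these vectors lie in $\mathcal K$. By (1), it follows that
$$\|r\|_{\mathcal A}\le\frac1m\sum_ic_i\mu_i,\qquad c_i\in\{0,1,2\},\qquad\sum_ic_i\le\rho m .$$
In particular $\sum_ic_i^2\le2\rho m$.

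For $K\ge1$, use $\mu_i\le K(\|g\|_{\mathcal A}+\zeta)+(\mu_i-K\nu_i)_+$. Cauchy–Schwarz over workers and Minkowski's inequality over rounds give
$$[r]\le K\rho X+\sqrt{2\rho}\,\max_i\big[(\mu_i-K\nu_i)_+\big]. \tag{11}$$

Take $K=1$. The first bound on $[\mu-\nu]$ in Lemma 2 gives $[r]\le3X$. The second gives
$$[r]\le\rho X+\sqrt{2\rho(\theta X^2+2RX)}\le\rho_\theta X+2\sqrt{\rho RX}\le(1+\lambda)\rho_\theta X+R/\lambda .$$
This proves (b). Taking $K=20$ in (11) and applying Lemma 3 proves (c). ∎

### G. Proof of Lemma 2

Since $e_t=p_t-u_t$,
$$\|p_t\|^2=\|e_t\|^2+2\langle p_t,u_t\rangle-\|u_t\|^2\le\|e_t\|^2+2\|p_t\|_*\nu_t .$$
By (2), $\|e_{t+1}\|^2=\|p_t\|^2-\theta(2-\theta)\|p_t\|_*^2$. Sum over $t$, using $e_0=0$ and $\mu_t=\theta\|p_t\|_*$, to obtain
$$(2-\theta)\sum_t\mu_t^2\le2\sum_t\mu_t\nu_t. \tag{12}$$
Cauchy–Schwarz gives $[y]=[\mu]\le2[u]$. By (1) and (2),
$$\|e_{t+1}\|_{\mathcal A}\le\frac{\|p_t\|}{\sqrt\delta}\le\frac{\|p_t\|_*}\delta=\frac{\mu_t}{\theta\delta},$$
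which proves the bound on $[e^+]$.

Next, with the convention $(Ee^+)_{-1}=0$, the identity $y_t-u_t=e_t-e_{t+1}$ gives
$$\big(E(y-u)\big)_t=\eta\big((Ee^+)_{t-1}-e_t^+\big).$$
Thus $[E(y-u)]\le2\eta[e^+]$. Also,
$$(Eu)_t-u_t=-(1-\eta)^{t+1}u_0-\sum_{j=1}^t(1-\eta)^{t-j+1}\dot u_j ,$$
so $[Eu-u]\le\nu_0/\sqrt{\eta T}+[\dot u]/\eta$. Adding the two estimates bounds $[Ey-u]$.

Finally, (12) implies
$$[\mu-\nu]^2\le[u]^2-(1-\theta)[y]^2\le[u]^2 .$$
Since $[y]\ge[Ey]\ge[u]-[Ey-u]$, we have $[y]^2\ge[u]^2-2[u][Ey-u]$. Substituting this gives the remaining bound. ∎

### H. Proof of Lemma 3

Extend all sequences by zero to negative times, so that (3) still holds. Fix $t$. For each coordinate $j$, let
$$h_j=\max_{t-W\le t'\le t}|u_{t',j}|,$$
and fix any $S>\|h\|_1$.

*Levels.* Put $b_l=2^lS/d$. The level of coordinate $j$ is the least $l\ge0$ with $h_j\le b_l$. It is at most $\lceil\log_2d\rceil$, and it satisfies $b_l\le2h_j+S/d$.

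Let $N_l$ be the number of coordinates of level at least $l$. Summing a geometric series for each coordinate gives
$$\sum_lb_lN_l\le2\sum_j(2h_j+S/d)\le6S. \tag{13}$$
Define
$$H_{-1}=\frac{2S}k,\qquad H_l=H_{l-1}+\Big(\frac{2N_l}k+1\Big)b_l,$$
$$t_l=t-W+(l+1)\big(\lfloor2d/k\rfloor+1\big).$$

*Claim.* Every coordinate $j$ of level $l$ satisfies $|p_{t',j}|\le H_l$ for $t_l\le t'\le t$.

We use induction on $l$. Call a round $t'\in[t_{l-1},t]$ *blocked* if $|e_{t'+1,j}|>H_{l-1}$. In a blocked round, $j$ is not transmitted, so all $k$ transmitted coordinates exceed $H_{l-1}$ in magnitude. By the induction hypothesis they have level at least $l$. For $l=0$ this holds trivially.

Consider $D$ consecutive blocked rounds, which contain $kD$ transmissions. At most $N_l$ of these are the first transmission of a coordinate within the run. A transmission resets its coordinate to zero, so each of the others requires an absolute input of more than $2S/k$ to that coordinate since its previous transmission. The total absolute input during the run is at most $DS$. Therefore
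$$kD\le N_l+kD/2,\qquad\text{that is,}\qquad D\le2N_l/k .$$

For $t'\ge t_l$, one of the $\lfloor2N_l/k\rfloor+1$ rounds before $t'$ is thus unblocked. After that round, coordinate $j$ of the error has magnitude at most $H_{l-1}$. It then grows by at most $b_l$ per round. This proves the claim.

*Conclusion.* Since $t_l\le t$ for every level, the claim and (13) give
$$|p_{t,j}|\le\frac{14S}k+2b_l\le\frac{16S}k+4h_j .$$
The message $y_t$ consists of $k$ coordinates of $p_t$. Letting $S\downarrow\|h\|_1$,
$$\mu_t\le\frac{16\|h\|_1}{\sqrt k}+4\|h\|\le20\|h\|_{\mathcal A}.$$

The atomic norm of top-$k$ is invariant under sign changes, and hence monotone in the absolute values of the coordinates. Coordinatewise, $h\le|u_t|+\sum_{t'=t-W+1}^t|\dot u_{t'}|$. The triangle inequality completes the proof. ∎
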